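\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\gap}{gap_2}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Largest Gap between Scalar and Vector Solutions of Three-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
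We ask how many bits per link a scalar-linear solution may need in a multicast network with $h\geq3$ messages that has a vector-linear solution with $b$ bits per link. For three-layer networks, which include all generalized combination networks, the largest gap lies between $(h-2)b(b-1)-2$ and $(h-2)b^2+3$ bits. Earlier lower bounds had leading coefficient below $1$ for every $h$. For sub-networks of ordinary combination networks, we determine the leading term as $b\to\infty$ for every fixed $h$ and receiver in-degree. It is $(h-2)b$ for in-degree $h$ and quadratic in $b$ for every larger in-degree. For multicast networks with fixed $h$ and any fixed depth of at least two links, the largest gap is $\Theta(b^2)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear network codes achieve the multicast capacity once the field is large enough~\cite{ACLY00,LYC03}. In vector network coding~\cite{EF11}, links carry vectors in $\F_q^t$ and the coding coefficients are matrices. Sun \emph{et al.}~\cite{Sun16} showed that this can reduce the required alphabet size.

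Etzion and Wachter-Zeh~\cite{EW18} introduced generalized combination networks. For even $h\geq4$, they found such networks with $h$ messages that are solvable over $\F_q^t$ but need a scalar field of size $q^{(1-2/h+o(1))t^2}$. They asked for the largest possible gap for each $h$. Cai \emph{et al.}~\cite{Cai20} answered this for minimal networks with two messages. They also showed that their Kneser networks have a positive gap for $h\geq3$, and suggested that minimality may limit the gap. Liu, Wei, Puchinger, Wachter-Zeh, and Schwartz~\cite{Liu20} bounded the gap for nearly all generalized combination networks, leaving open the case without direct links. Error-correcting versions were studied in~\cite{ZF26}. All these lower bounds on the scalar field size have the form $q^{(c+o(1))t^2}$ with $c<1$. Thus none reaches $q^{t^2}$, the number of $t\times t$ coding coefficients.

We answer the question of~\cite{EW18} asymptotically for \emph{three-layer networks}, a class that contains both the generalized combination networks and the Kneser networks. For $h\geq3$, the worst-case scalar field size is $q^{(h-2)t^2+O(ht)}$, and it is attained without direct or parallel links. We then determine how the answer depends on the receiver in-degree $\alpha$ in sub-networks of ordinary combination networks. For fixed $q,h,\alpha$ and $t\to\infty$, the worst case is $\Theta(q^{(h-1)t})$ if $\alpha=h$, and $q^{\kappa t^2+O(t)}$ if $\alpha>h$, where
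\begin{equation}\label{eq:kappa}
\kappa\triangleq\min\Bigl\{h-2,\ (h-1)\frac{\alpha-h}{\alpha-h+1}\Bigr\}.
\end{equation}
The case $\alpha=h$ gives the scalar field size of the Kneser networks up to a constant factor. Finally, we show that the exponent remains $O(t^2)$ in all multicast networks of fixed depth with a fixed number of messages.

Section~\ref{sec:pre} defines the networks and the gap. Section~\ref{sec:ub} converts vector solutions into scalar ones, and Section~\ref{sec:lb} proves the matching lower bounds. Section~\ref{sec:gap} states the consequences for the gap, and Section~\ref{sec:discussion} discusses what remains open.

\section{Preliminaries}
\label{sec:pre}

\subsection{Three-Layer Networks}

A multicast network is a finite directed acyclic multigraph with one source, which holds $h$ messages, and a set of receivers, each of which demands all of them. We assume that every node is reachable from the source. The \emph{depth} is the number of links on a longest path.

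A \emph{three-layer network} consists of the source, middle nodes, and receivers. Each link goes from the source to a middle node, from a middle node to a receiver, or directly from the source to a receiver. Link multiplicities are arbitrary, and middle nodes may code.

One example is the generalized combination network $(\eps,\ell)$-$\cN_{h,r,\alpha\ell+\eps}$ of~\cite{EW18}. It has $r$ middle nodes and one receiver for each $\alpha$-set of them. Every connection into or out of a middle node consists of $\ell$ links, and every receiver has $\eps$ direct links. Taking $\eps=0$ and $\ell=1$ gives the ordinary combination network $\cN_{h,r,\alpha}$.

An \emph{$\alpha$-sub-network} is obtained from $\cN_{h,r,\alpha}$, for some $r$, by deleting receivers and middle nodes. Any family of sets of at most $\alpha$ middle nodes can serve as its receivers.

\subsection{Linear Solutions and the Gap}

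In a \emph{$(q,t)$-linear solution}, messages and link values lie in $\F_q^t$, all nodes apply $\F_q$-linear maps, and every receiver can decode. We write $n\triangleq ht$ throughout. The linear forms carried by a link $e$ span a subspace $V_e\subseteq\F_q^n$ of dimension at most $t$. A receiver can decode exactly when the spaces of its incoming links span $\F_q^n$.

As in~\cite{Cai20,Liu20}, $q_s(\cN)$ is the least $q$ for which $\cN$ has a $(q,1)$-linear solution, and $q_v(\cN)$ is the least $q^t$ for which it has a $(q,t)$-linear solution. We use the gap of~\cite{Liu20},
\[
\gap(\cN)\triangleq\log_2q_s(\cN)-\log_2q_v(\cN).
\]

\subsection{The Grassmannian}

Let $\cG$ be the set of $t$-dimensional subspaces of $\F_q^n$, and let $\mu$ be the uniform probability measure on $\cG$. Orthogonality refers to the standard bilinear form. The number of $k$-subspaces of $\F_q^m$ satisfies~\cite[Lemma~4]{KK08}
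\begin{equation}\label{eq:gauss}
q^{k(m-k)}\leq\sbinom{m}{k}<4q^{k(m-k)}.
\end{equation}
Let $V$ be a uniformly random $k$-subspace of $\F_q^m$. If $T$ has dimension $u$ and $W$ has codimension $u$, then counting bases gives
\begin{equation}\label{eq:prob}
\Pr(T\subseteq V)\leq q^{-u(m-k)},\quad \Pr(V\subseteq W)\leq q^{-uk}.
\end{equation}

\section{Upper Bounds on the Scalar Field Size}
\label{sec:ub}

The bounds in this section do not depend on the number of nodes or receivers. The first two color the links leaving the source and assign one Reed--Solomon coordinate to each color. For two messages, colorings of subspaces were used in this way in~\cite{Cai20}.

\begin{theorem}\label{thm:ub}
Let $h\geq2$. If a three-layer network $\cN$ with $h$ messages has a $(q,t)$-linear solution, then
\[
q_s(\cN)<8q^{(h-2)t^2+t}.
\]
\end{theorem}

\begin{IEEEproof}
Subdivide each direct link by a new middle node. This does not affect solvability. Fix a $(t-1)$-subspace $Z\subseteq\F_q^n$. For each link $e$ leaving the source, choose a $(2t-1)$-subspace containing $V_e+Z$ and call it the color of $e$. The number of possible colors is
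\[
m=\sbinom{n-t+1}{t}<4q^{(h-2)t^2+t}.
\]
Let $Q$ be a power of two with $m\leq Q<2m$, and assign distinct elements $\xi_C\in\F_Q$ to the colors $C$. On a link of color $C$, the source sends $\sum_{j=1}^hx_j\xi_C^{j-1}$, where $x_1,\dots,x_h\in\F_Q$ are the messages. Symbols of any $h$ distinct colors determine the messages.

Fix a receiver. Let $c_i$ be its number of links from middle node $i$, and let $\Gamma_i$ be the set of colors entering node $i$. By the max-flow min-cut theorem, the largest number of distinct colors that can be forwarded to this receiver is the minimum of
\[
\nu(J)\triangleq\Bigl|\bigcup_{i\in J}\Gamma_i\Bigr|+\sum_{i\notin J}c_i
\]
over all sets $J$ of middle nodes. Every color has dimension $t$ modulo $Z$. Hence, in the vector solution, the receiver obtains a space of dimension at most $t-1+t\nu(J)$. This dimension is $ht$, so $\nu(J)\geq h$ for every $J$.
\end{IEEEproof}

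A different coloring is better when the in-degree is small.

\begin{theorem}\label{thm:ub-alpha}
Let $\alpha\geq h\geq2$, and let $\kappa$ be as in~\eqref{eq:kappa}. If an $\alpha$-sub-network $\cN$ has a $(q,t)$-linear solution, then
\[
q_s(\cN)<8q^{\kappa t^2+(h-1)t}.
\]
\end{theorem}

\begin{IEEEproof}
If $\kappa=h-2$, apply Theorem~\ref{thm:ub}. Otherwise put $a=\alpha-h$ and $d=\lfloor(t-1)/(a+1)\rfloor$, so that $t-d\leq at/(a+1)+1$. Enlarge the space of each middle node to dimension $t$, and fix a subspace $W$ of codimension $d$. Color a node with space $V$ by a $(t-d)$-subspace of $V\cap W$. The number of possible colors is
\[
\sbinom{n-d}{t-d}<4q^{(t-d)(h-1)t}\leq4q^{\kappa t^2+(h-1)t}.
\]
A receiver that sees at most $h-1$ colors obtains dimension at most
\[
(h-1)(t-d)+\alpha d=(h-1)t+(a+1)d<ht.
\]
Thus every receiver sees at least $h$ colors, and we encode as in Theorem~\ref{thm:ub}.
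\end{IEEEproof}

For deeper networks we adapt the generic codes of~\cite{LYC03}. The vector solution tells us which links can share a coding vector.

\begin{theorem}\label{thm:depth}
Let $h\geq2$. If a multicast network $\cN$ with $h$ messages and depth at most $L$ has a $(q,t)$-linear solution, then $q_s(\cN)\leq q^{h^{L+2}t^2}$.
\end{theorem}

\begin{IEEEproof}
There are at most $R\triangleq q^{ht^2}$ subspaces of $\F_q^n$ of dimension at most $t$. Put $Q=R^{h^{L+1}}$. We assign a coding vector $p_e\in\F_Q^h$ to each link and collect the pairs $(V_e,p_e)$ in a set $\Sigma$. For $X\subseteq\Sigma$, let $V(X)$ and $P(X)$ be the spans of the first and second components. We maintain
\begin{equation}\label{eq:inv}
\dim V(X)\leq t\dim P(X)\quad\text{for all }X\subseteq\Sigma.
\end{equation}
Initially, $\Sigma$ consists of $h$ pairs representing the individual messages, viewed as links entering the source.

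The level of a link is the length of a longest path in $\cN$ ending with it. Process the links by increasing level. For a link $e$, let $Y$ be the set of pairs on the links entering its tail. If the same pair $(V_e,P(Y))$ arose for an earlier link, reuse that link's vector. Otherwise, choose $p_e\in P(Y)$ outside every space $P(X)$, $X\subseteq\Sigma$, that does not contain $P(Y)$. This is possible while $|\Sigma|^{h-1}+1\leq Q$, because a vector space over $\F_Q$ is not a union of $Q$ proper subspaces.

Consider~\eqref{eq:inv} for $X\cup\{(V_e,p_e)\}$. It is immediate if $p_e\notin P(X)$. Otherwise $P(Y)\subseteq P(X)$, and it follows from~\eqref{eq:inv} for $X\cup Y$, since $V_e\subseteq V(Y)$.

Let $m_i$ be the size of $\Sigma$ after level $i$. Counting the pairs $(V_e,P(Y))$ gives $m_1\leq h+R$ and
\[
m_i\leq h+R\bigl(m_{i-1}^{h-1}+2\bigr),\qquad i\geq2.
\]
The same bounds hold while a level is being processed. By induction $m_i\leq R^{h^i}$, so a choice of $p_e$ is always available. Applying~\eqref{eq:inv} to the links entering a receiver shows that their coding vectors span $\F_Q^h$.
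\end{IEEEproof}

\section{Lower Bounds on the Scalar Field Size}
\label{sec:lb}

Let $\alpha\geq h\geq3$ in this section. All our lower bounds use one family of networks.

\begin{definition}
The $\alpha$-sub-network $\cK_\alpha=\cK_\alpha(q,t,h)$ has one middle node for each $V\in\cG$, and one receiver for each set of at most $\alpha$ members of $\cG$ that spans $\F_q^n$.
\end{definition}

The network $\cK_h$ is the Kneser network of~\cite{Cai20}. Sending the space $V$ to the node $V$ gives a $(q,t)$-linear solution of $\cK_\alpha$.

Fix a scalar solution of $\cK_\alpha$ over any finite field $\F_Q$, and let $\phi(V)\in\F_Q^h$ be the coding vector of node $V$. Every node belongs to a receiver of in-degree $h$, so $\phi(V)\neq0$. Two nodes are in the same \emph{class} if their vectors are proportional. For $x\in\F_Q^h$, put
\[
\cZ(x)\triangleq\{V\in\cG:\phi(V)\cdot x=0\}.
\]

\begin{lemma}\label{lem:basic}
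The scalar solution has the following properties.
\begin{enumerate}
\item[(i)] If $x\neq0$, no set of at most $\alpha$ members of $\cZ(x)$ spans $\F_q^n$.
\item[(ii)] Any $\alpha-h+2$ members of a class, with repetition allowed, span at most $2t-1$ dimensions.
\item[(iii)] Let $x$ be uniform in $\F_Q^h$, let $f:\cG\to\mathbb R$, and put $X_f=|\cG|^{-1}\sum_{V\in\cZ(x)}f(V)$. Then $\E X_f=Q^{-1}\E_\mu f$ and
\[
\Var X_f=\frac{Q-1}{Q^2}\sum_{\text{classes }\cC}\Bigl(\frac1{|\cG|}\sum_{V\in\cC}f(V)\Bigr)^2.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A set violating (i) is a receiver that cannot distinguish $x$ from $0$. Members violating (ii) can be completed to a spanning set by $h-2$ further nodes. The resulting set meets at most $h-1$ classes, so it lies in some $\cZ(x)$ with $x\neq0$, contrary to (i). For (iii), the events $\cC\subseteq\cZ(x)$ have probability $1/Q$ and are pairwise independent.
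\end{IEEEproof}

Part (ii) forces many classes, but $\F_Q^h$ has room for about $Q^{h-1}$ of them. We gain a factor $h-1$ in the exponent from (i) and (iii). If the classes have measure far below $1/Q$, then a random $\cZ(x)$ is a good sample of $\cG$ and must span.

\subsection{A Lower Bound by the Second Moment}

\begin{theorem}\label{thm:lb}
For every $h\geq3$, every $t\geq1$, and every prime power $q$,
\[
q_s(\cK_{ht})\geq\tfrac14\,q^{(h-2)t(t-1)+t}.
\]
\end{theorem}

\begin{IEEEproof}
Every spanning family has a spanning subfamily of at most $n$ members. By Lemma~\ref{lem:basic}(i), $\cZ(x)$ therefore does not span $\F_q^n$ when $x\neq0$. If a class spanned at least $2t$ dimensions, then some $t+1\leq n-h+2$ of its members would do so. By Lemma~\ref{lem:basic}(ii), each class thus lies in a $(2t-1)$-subspace.

For $c\in\F_q^n\setminus\{0\}$, define
\[
g_c(V)=\mathbf 1[c\perp V]-p,\qquad p=\frac{q^{n-t}-1}{q^n-1}\leq q^{-t}.
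\]
Then $\E_\mu g_c=0$. We bound $S\triangleq\sum_{c\neq0}\E X_{g_c}^2$ in two ways.

Since $p^2(q^n-1)\geq q^{n-2t}-1$, we have
\begin{align*}
\sum_{c\neq0}g_c(V)g_c(V')&=q^{n-2t}|V\cap V'|-1-p^2(q^n-1)\\
&\leq q^{n-2t}\bigl(|V\cap V'|-1\bigr).
\end{align*}
Fix $V$, and let $W$ be a $(2t-1)$-subspace containing its class. By~\eqref{eq:prob}, the spaces $V'\subseteq W$ have measure at most $q^{-t(n-2t+1)}$. Among them, the mean of $|V\cap V'|-1$ is $(q^t-1)^2/(q^{2t-1}-1)$. Put
\[
\theta=t(n-2t+1)-(n-2t)=(h-2)t(t-1)+t.
\]
Lemma~\ref{lem:basic}(iii) now gives
\begin{equation}\label{eq:Supper}
S\leq\frac{Q-1}{Q^2}\cdot q^{-\theta}\,\frac{(q^t-1)^2}{q^{2t-1}-1}.
\end{equation}

On the other hand, for each $x\neq0$ at least $q-1$ nonzero vectors $c$ are orthogonal to all members of $\cZ(x)$. For these vectors, $X_{g_c}=(1-p)\mu(\cZ(x))$. The variable $\mathbf 1[x\neq0]\,\mu(\cZ(x))$ has mean $Q^{-1}-Q^{-h}$. Since $h\geq3$, its second moment is at least
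\[
(Q^{-1}-Q^{-h})^2\geq\frac{1-2Q^{-2}}{Q^2}\geq\frac{Q-1}{Q^3}.
\]
Consequently,
\begin{equation}\label{eq:Slower}
S\geq(q-1)(1-q^{-t})^2\,\frac{Q-1}{Q^3}.
\end{equation}
Comparing~\eqref{eq:Supper} and~\eqref{eq:Slower} yields
\[
Q\geq(1-q^{-1})(1-q^{1-2t})q^\theta\geq q^\theta/4.
\]
\end{IEEEproof}

\subsection{Spanning Sets in Balanced Families}

When $\alpha$ is fixed, we need spanning sets of bounded size. For the rest of Section~\ref{sec:lb}, $q$ and $h$ are fixed and $t$ is sufficiently large. Implied constants depend only on $q$ and $h$. Put
\[
\lambda\triangleq q^{t/(4h)},\qquad D\triangleq108h^2.
\]
For orthogonal subspaces $T,B\subseteq\F_q^n$, define the \emph{interval}
\[
\cI(T,B)\triangleq\{V\in\cG:T\subseteq V\subseteq B^\perp\}.
\]
Its \emph{order} is $\dim T+\dim B$.

\begin{definition}
A nonempty family $\cF\subseteq\cI=\cI(T,B)$ is \emph{balanced in $\cI$} if
\[
\frac{|\cF\cap\cI'|}{|\cF|}\leq\lambda\frac{|\cI'|}{|\cI|}
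\]
for every interval $\cI'=\cI(T',B')$ with $T'\supseteq T$ and $B'\supseteq B$ whose order exceeds that of $\cI$ by at most $3$.
\end{definition}

This is a variant of the pseudorandomness notions of~\cite{KMS23,EKL23}. For $h\geq3$, an elementary moment calculation gives what we need.

\begin{lemma}\label{lem:span}
For $1\leq i\leq h$, let $\cF_i$ be balanced in an interval $\cI(T_i,B_i)$ of order at most $D$. Suppose that the sum $T_1+\dots+T_h$ is direct and that $B_1\cap\dots\cap B_h=\{0\}$. Then there are $V_i\in\cF_i$ with $V_1+\dots+V_h=\F_q^n$.
\end{lemma}

\begin{IEEEproof}
Choose $V_i\in\cF_i$ independently and uniformly. Put $t_i=t-\dim T_i$ and
\[
A=\Bigl(\sum_iT_i\Bigr)^\perp,\qquad K=\Bigl(\sum_iV_i\Bigr)^\perp\subseteq A.
\]
Note that $\dim A=\sum_it_i$. For $j\in\{1,2,3\}$, let $N_j$ be the number of linearly independent ordered $j$-tuples in $K$. We first prove that
\begin{equation}\label{eq:moments}
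\E N_j=1+o(1).
\end{equation}
For $\bc\in(T_i^\perp)^j$, let $F_i(\bc)=q^{jt_i}\Pr(\bc\in(V_i^\perp)^j)$. Then
\begin{equation}\label{eq:Nj}
\E N_j=\frac1{|A|^j}\sum_{\substack{\bc\in A^j\\\text{independent}}}\ \prod_{i=1}^hF_i(\bc).
\end{equation}

On $(T_i^\perp)^j$, the function $F_i$ has mean $1$ and second moment $\E|Y|^j$, where $Y=(V\cap V')/T_i$ for independent uniform $V,V'\in\cF_i$. For $1\leq u\leq3$, the space $V/T_i$ has $O(q^{ut})$ subspaces of dimension $u$. By balance and~\eqref{eq:prob}, each lies in $V'/T_i$ with probability $O(\lambda q^{-u(h-1)t})$. Sorting the $j$-tuples of $Y$ by their span, and using $h\geq3$, gives $\E|Y|^j=1+O(\lambda q^{-t})$. Since $A$ has index $O(1)$ in $T_i^\perp$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
\frac1{|A|^j}\sum_{\bc\in A^j}|F_i(\bc)-1|=O(\lambda^{1/2}q^{-t/2}).
\end{equation}

Next, let $\bc\in A^j$ be independent, with span $C$. Applying balance and~\eqref{eq:prob} to $\cI(T_i,B_i+C)$ gives
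\begin{equation}\label{eq:Linf}
F_i(\bc)\leq\lambda q^{t\dim(C\cap B_i)}.
\end{equation}
Put $B=\sum_iB_i$ and $u=\dim(C\cap B)$. We split~\eqref{eq:Nj} according to $u$.

Suppose that $u\geq1$. For one of the $O(1)$ matrices $\Lambda\in\F_q^{u\times j}$ of rank $u$, we have $\Lambda\bc\in B^u$. For uniform $\bc\in A^j$, the tuple $\Lambda\bc$ is uniform in $A^u$. Hence the tuples under consideration form an $O(q^{-un})$ fraction of $A^j$. The spaces $C\cap B_i$ lie in the $u$-space $C\cap B$ and have zero intersection, so their dimensions sum to at most $(h-1)u$. By~\eqref{eq:Linf}, these tuples contribute $O(\lambda^hq^{-ut})=o(1)$ to~\eqref{eq:Nj}.

The independent tuples with $u=0$ form a $1-o(1)$ fraction of $A^j$. On them, every $F_i$ is at most $\lambda$, so
\[
\Bigl|\prod_iF_i-1\Bigr|\leq\lambda^{h-1}\sum_i|F_i-1|.
\]
By~\eqref{eq:L1} and $\lambda^h=q^{t/4}$, they contribute $1+o(1)$. This proves~\eqref{eq:moments}.

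Assume that $K\neq\{0\}$ for every choice of the $V_i$, and put $y=|K|\geq q$. If $q\geq3$, then $N_1=y-1\geq2$, contrary to~\eqref{eq:moments}. If $q=2$, then $N_2=(y-1)(y-2)$ and $N_3=(y-1)(y-2)(y-4)$. Therefore
\[
N_3-3N_2+9N_1-9=(y-2)(y-4)^2\geq0.
\]
By~\eqref{eq:moments}, the left side has mean $-2+o(1)$, again a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
Let $\beta>0$. If the classes of measure at most $\beta$ have total measure at least $1/2$, then $Q>q^{-7n}/\beta$.
\end{lemma}

\begin{IEEEproof}
Let $\cS$ be the union of these classes, and suppose that $\beta Q\leq q^{-7n}$. There are $O(q^{3n})$ intervals $\cI$ of order at most $3$, and each has measure $\Omega(q^{-3n})$ by~\eqref{eq:gauss}. For uniform $x$, put $\cF=\cZ(x)\cap\cS$. By Lemma~\ref{lem:basic}(iii), $\mu(\cF\cap\cI)$ has mean $\mu(\cS\cap\cI)/Q$ and variance at most $\beta\mu(\cI)/Q$. By Chebyshev's inequality and a union bound,
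\[
\Bigl|\mu(\cF\cap\cI)-\frac{\mu(\cS\cap\cI)}Q\Bigr|\leq\frac{\mu(\cI)}{5Q}
\]
holds for all these intervals, except with probability $O(\beta Qq^{6n})=o(1)$. As $\Pr(x=0)\leq1/8$, it holds for some $x\neq0$.

For this $x$, we have $\mu(\cF)\geq3/(10Q)$ and $\mu(\cF\cap\cI)\leq4\mu(\cI)\mu(\cF)$. Thus $\cF$ is balanced in $\cG=\cI(\{0\},\{0\})$. By Lemma~\ref{lem:span}, some $h$ of its members span $\F_q^n$. This contradicts Lemma~\ref{lem:basic}(i).
\end{IEEEproof}

\subsection{A Lower Bound by Peeling}

We now bound the measure of a class. By Lemma~\ref{lem:basic}(ii), the orthogonal complements of its members form a multiply intersecting family. A complete intersection theorem for such families is given in~\cite{Shift26}. We need only an estimate, which we prove directly by a version of the peeling method of~\cite{KZ24,IK26}.

\begin{lemma}\label{lem:peel}
Let $\alpha>h$ and $s=\alpha-h+2$. If any $s$ members of $\cC\subseteq\cG$, with repetition allowed, span at most $2t-1$ dimensions, then $\mu(\cC)\leq tq^{-\kappa t^2}$.
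\end{lemma}

\begin{IEEEproof}
Starting from $\cF_0=\cC$, we construct families $\cF_d$ of subspaces of dimension $k=t-d$, any $s$ of which span at most $u=2t-1-sd$ dimensions. Put
\[
w=u-k+1=t-(s-1)d.
\]
If $\cF_d$ is nonempty, then $w\geq1$, so $d<t/(s-1)$. We stop at the first empty family.

Call a subspace $T$ with $\dim T<k$ a \emph{kernel} of $\cF_d$ if, for every $P\supseteq T$ with $\dim(P/T)\leq w$, some $V\in\cF_d$ satisfies $V\cap P=T$. Let $\cF_{d+1}$ consist of all $(k-1)$-subspaces that contain a kernel. Let $\cR_d$ consist of the members of $\cF_d$ that contain no kernel.

To check the condition on $\cF_{d+1}$, take kernels $T_1,\dots,T_s$. Start with $P=\sum_iT_i$, and add to $P$ one member $V_i\supseteq T_i$ of $\cF_d$ at a time. If $\dim(P/T_i)\leq w$, choose $V_i$ with $V_i\cap P=T_i$. Otherwise, apply the kernel property to a space between $T_i$ and $P$ of dimension $\dim T_i+w$. This gives $\dim(P+V_i)\geq k+w>u$. The final space is $\sum_iV_i$, which has dimension at most $u$, so the second case never occurs. Hence
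\[
\dim\sum_iT_i+\sum_i(k-\dim T_i)\leq u.
\]
It follows that any $(k-1)$-subspaces $T_i'\supseteq T_i$ span at most $u-s$ dimensions, as required.

If $\dim T<k$ and $T$ is not a kernel, fix a space $P$ witnessing this. Every member of $\cF_d$ containing $T$ then contains one of the fewer than $q^w$ subspaces of $P$ that extend $T$ by one dimension. Starting from $T=\{0\}$ and repeating this step $k$ times shows that $|\cR_d|\leq q^{wk}$.

Every member of $\cF_d\setminus\cR_d$ contains a member of $\cF_{d+1}$. So every member of $\cC$ contains a member of some $\cR_d$, and~\eqref{eq:prob} gives
\[
\mu(\cC)\leq\sum_{0\leq d<t/(s-1)}q^{-(t-d)((h-2)t+(s-1)d)}.
\]
The product in the exponent is concave in $d$. At $d=0$ and $d=t/(s-1)$, it equals $(h-2)t^2$ and $(h-1)\frac{s-2}{s-1}t^2$, respectively. Thus each of the at most $t$ terms is at most $q^{-\kappa t^2}$.
\end{IEEEproof}

\begin{theorem}\label{thm:lb-alpha}
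Fix $q$ and $\alpha>h\geq3$. For all sufficiently large $t$,
\[
q_s(\cK_\alpha)>t^{-1}q^{\kappa t^2-7ht}.
\]
\end{theorem}

\begin{IEEEproof}
By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:peel}, every class has measure at most $tq^{-\kappa t^2}$. Apply Lemma~\ref{lem:small}.
\end{IEEEproof}

\subsection{A Lower Bound for Kneser Networks}

For $\alpha=h$, the loss in Lemma~\ref{lem:small} is too large. Here we use that lemma only to show that most nodes lie in large classes.

\begin{theorem}\label{thm:kneser}
Fix $q$ and $h\geq3$. As $t\to\infty$,
\[
q_s(\cK_h)=\Theta\bigl(q^{(h-1)t}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:ub-alpha}. For the lower bound, we may assume that $Q\leq q^n$. By Lemma~\ref{lem:small}, the classes of measure greater than $q^{-8n}$ have total measure at least $1/2$.

We remove balanced pieces from each such class as long as at least half of it remains. Let $\cC'$ be the remaining part, and start with $\cI=\cG$. If $\cC'\cap\cI$ is not balanced in $\cI$, pass to an interval that violates the condition. Each step raises the order by at most $3$ and multiplies the density $|\cC'\cap\cI|/|\cI|$ by more than $\lambda$. The initial density is at least $q^{-9n}=\lambda^{-36h^2}$. We therefore reach a piece $\cC'\cap\cI$ that is balanced in an interval of order at most $D$, and we remove it. The pieces obtained are disjoint and have total measure at least $1/4$.

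Choose $V_1,\dots,V_h$ independently and uniformly from their union. Let $\cI(T_i,B_i)$ be the interval of the piece containing $V_i$. For a fixed $v\neq0$, \eqref{eq:prob} gives
\begin{align*}
\Pr(v\in T_i)&\leq\Pr(v\in V_i)\leq4q^{-(h-1)t},\\
\Pr(v\in B_i)&\leq\Pr(v\perp V_i)\leq4q^{-t}.
\end{align*}
The spaces $T_1+\dots+T_{i-1}$ and $B_1$ have $O(1)$ elements. Conditioning on them and taking union bounds shows that, except with probability $O(q^{-(h-1)t})$, the sum of the $T_i$ is direct and $\bigcap_iB_i=\{0\}$. In that event, Lemma~\ref{lem:span} provides a receiver with one node in each of the $h$ pieces. Each piece lies in a single class, so $\phi(V_1),\dots,\phi(V_h)$ are linearly independent.

However, $h$ independent, identically distributed vectors in $\F_Q^h$ are linearly dependent with probability at least $1/(Q+1)$. To see this, condition on the first $h-2$ and choose an $(h-2)$-space containing them. The $Q+1$ hyperplanes through it cover $\F_Q^h$. Assign each vector to one of these hyperplanes that contains it. By the Cauchy--Schwarz inequality, the last two vectors are assigned to the same hyperplane with probability at least $1/(Q+1)$. Therefore $1/(Q+1)=O(q^{-(h-1)t})$.
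\end{IEEEproof}

\section{Bounds on the Field Size Gap}
\label{sec:gap}

Let $b$ be a positive integer, and consider networks with $h$ messages and $q_v(\cN)\leq2^b$. Let $G_h(b)$ be the largest value of $\gap(\cN)$ among those with three layers. Define $G_{h,\alpha}(b)$ in the same way for $\alpha$-sub-networks, and $G_h^L(b)$ for networks of depth at most $L$.

\begin{theorem}\label{thm:main}
Let $h\geq3$. For every $b\geq1$,
\[
(h-2)b(b-1)-2\leq G_h(b)\leq(h-2)b^2+3.
\]
For fixed $h$, $\alpha\geq h$, and $L\geq2$, as $b\to\infty$,
\[
G_{h,\alpha}(b)=
\begin{cases}
(h-2)b+O(1)&\alpha=h,\\
\kappa b^2+O(b)&\alpha>h,
\end{cases}
\]
where $\kappa$ is given by~\eqref{eq:kappa}, and $G_h^L(b)=\Theta(b^2)$.
\end{theorem}

\begin{IEEEproof}
Take a $(q,t)$-linear solution with $q^t=q_v(\cN)$. Then $t\log_2q\leq b$ and $t^2\log_2q\leq b^2$. The upper bounds follow by dividing the bounds of Theorems~\ref{thm:ub}--\ref{thm:depth} by $q^t$ and taking logarithms.

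For the lower bounds, apply Theorems~\ref{thm:lb}--\ref{thm:kneser} with $q=2$ and $t=b$. The networks used there have three layers and satisfy $q_v\leq2^b$.
\end{IEEEproof}

\begin{remark}
For the full network $(0,\ell)$-$\cN_{h,r,\alpha\ell}$ with $\ell<h\leq\alpha\ell$, standard arguments bound the gap independently of $r$. A nonzero source vector gives the value zero at no more than $\alpha-1$ middle nodes, so
\[
r(q^{(h-\ell)t}-1)\leq(\alpha-1)(q^{ht}-1).
\]
Hence $q_v^\ell\geq r/(2\alpha-2)$. A Reed--Solomon code of dimension $\alpha$ over $\F_{Q^\ell}$ gives $q_s<2r^{1/\ell}$. The gap is therefore less than $1+\ell^{-1}\log_2(2\alpha-2)$.

In contrast, $\cK_\alpha(2,t,h)$ has $r=2^{(h-1)t^2+O(1)}$ middle nodes. For fixed $\alpha>h\geq3$ and $t\to\infty$, its gap is
\[
\Bigl(\frac{\kappa}{h-1}+o(1)\Bigr)\log_2r.
\]
Without direct links, a gap of order $\log r$ thus occurs in sub-networks but not in the full networks.
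\end{remark}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} determines the leading term of the largest gap in three-layer networks for every $h\geq3$. For $h\geq4$ and large $t$, the scalar field may have to be much larger than the whole ring of $t\times t$ matrices over $\F_q$. Even with two bits per link, the gap can be at least $2h-6$.

For sub-networks of combination networks, the theorem confirms the suggestion of~\cite{Cai20} that minimality limits the gap. With in-degree $h$, the largest gap is linear in $b$. One further link per receiver raises it to about $(h-1)b^2/2$. In-degree $2h-2$ already reaches the leading term for all three-layer networks.

Several questions remain. The bounds on $G_h(b)$ differ by $(h-2)b+5$, and we do not know the linear term. The dependence on the in-degree is determined only for $\ell=1$ and $\eps=0$. Our worst-case bounds do not give the leading coefficient of the gap for a given full generalized combination network with direct links. Finally, Theorem~\ref{thm:depth} settles only the order of growth at fixed depth, and we do not claim that its dependence on $h$ and $L$ is optimal.

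\begin{thebibliography}{99}

\bibitem{ACLY00}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{Cai20}
H.~Cai, J.~Chrisnata, T.~Etzion, M.~Schwartz, and A.~Wachter-Zeh, ``Network-coding solutions for minimal combination networks and their sub-networks,'' arXiv:1901.01058.

\bibitem{EF11}
J.~B. Ebrahimi and C.~Fragouli, ``Algebraic algorithms for vector network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~996--1007, 2011.

\bibitem{EKL23}
D.~Ellis, G.~Kindler, and N.~Lifshitz, ``Forbidden intersection problems for families of linear maps,'' \emph{Discrete Analysis}, 2023.

\bibitem{EW18}
T.~Etzion and A.~Wachter-Zeh, ``Vector network coding based on subspace codes outperforms scalar linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2460--2473, 2018. Conference version: arXiv:1604.03292.

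\bibitem{IK26}
F.~Ihringer and A.~Kupavskii, ``Structure of $t$-intersecting families of vector spaces,'' arXiv:2605.02698, 2026.

\bibitem{KMS23}
S.~Khot, D.~Minzer, and M.~Safra, ``Pseudorandom sets in Grassmann graph have near-perfect expansion,'' \emph{Ann. of Math.}, vol.~198, no.~1, pp.~1--92, 2023.

\bibitem{KK08}
R.~K\"otter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3579--3591, 2008.

\bibitem{KZ24}
A.~Kupavskii and D.~Zakharov, ``Spread approximations for forbidden intersections problems,'' \emph{Adv. Math.}, vol.~445, 2024.

\bibitem{LYC03}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp.~371--381, 2003.

\bibitem{Liu20}
H.~Liu, H.~Wei, S.~Puchinger, A.~Wachter-Zeh, and M.~Schwartz, ``On the gap between scalar and vector solutions of generalized combination networks,'' arXiv:2001.04150, 2020. Full version: arXiv:2006.04870.

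\bibitem{Sun16}
Q.~T. Sun, X.~Yang, K.~Long, X.~Yin, and Z.~Li, ``On vector linear solvability of multicast networks,'' arXiv:1605.02635, 2016.

\bibitem{ZF26}
Q.~Zhou and F.-W. Fu, ``On the minimum field size of network MDS codes for generalized combination networks,'' arXiv:2608.03209, 2026.

\bibitem{Shift26}
``A shifting technique for vector spaces,'' arXiv:2612.33362, 2026.

\end{thebibliography}

\end{document}
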